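# The generative *a contrario* model by a pigeonhole argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in the unit square, $N$ test regions of positive area covering it, and a threshold $\varepsilon\le 1$, Desolneux described the noise models of maximal entropy against which no region is meaningful. We give a short and self-contained proof of this theorem. Its main point is that, when the regions form a partition and $\varepsilon/N\le1/2$, a model with independent identically distributed points exists by the pigeonhole principle. No information on the median of the binomial distribution is needed. A single entropy inequality then identifies the optimal model, with or without independence. Without independence, we show that it has the announced exponential form except in one degenerate case, where this form fails. Under the same partition assumptions, we also reprove the companion theorem on distributions that reproduce the meaningful regions.

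**Keywords:** *a contrario* detection, number of false alarms, maximum entropy distributions, clusters of points, pigeonhole principle.

## 1 Introduction

In the *a contrario* approach [7], a region is detected as a cluster when it contains more points than a noise model can reasonably account for. This model is usually uniform. In [6], Desolneux reversed the problem: the points are given, and one looks for the most random noise model under which nothing is detected. Her Theorem 1 gives the answer. (We refer throughout to the April 2014 version of [6].) Among all distributions, the optimal one is exponential. When the regions form a partition and the points are required to be independent and identically distributed (i.i.d.), the optimal one has an explicit piecewise constant density.

The only earlier proof that we know of is the one in [6]. It has four ingredients:

1. the classical theorem on entropy maximization under equality constraints;
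2. a theorem on the median of binomial or beta distributions [12], [13], to show that an admissible i.i.d. model exists;
3. a reduction to piecewise constant densities;
4. a discrete minimization lemma, proved by an existence argument followed by an exchange of mass and a case analysis.

Our goal is to prove the theorem with less. We replace the second ingredient by the following observation: if the $n$ points are redistributed among the occupied regions, one of these regions receives at least as many points as it had. Together with the union bound, this shows that the constraints are compatible. The other three ingredients are replaced by one consequence of $\log t\le t-1$. We also prove that the coefficients of the exponential distribution exist, a point that is not addressed in [6]. They do exist except in one degenerate case, which requires $\varepsilon=1$ and observed points on a null intersection of regions.

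We have not seen the pigeonhole argument used for this purpose, but the other tools are classical. The entropy inequality is the usual verification argument for Gibbs distributions [3], [4]. Finding the coefficients by minimizing a partition function is the standard dual method; see [10] for inequality constraints and [5] for image models. Relative entropy projections under lower bounds, which clip some coordinates and rescale the others, are known in online learning [9], [14]. Finally, the thresholds $\alpha_i$ below are Clopper–Pearson bounds [2], and the union bound is commonly used to make them simultaneous confidence bounds [1].

Section 2.1 fixes the notations, and Section 2.2 contains the main theorem and its whole proof. In Section 2.3 we treat Theorem 2 of [6]. That result does involve a median, and the Appendix proves the required bound in a few lines. Section 3 concludes.

## 2 Clusters of points: two maximum entropy problems

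### 2.1 Framework and notations

Let $D=[0,1]^2$ and $\Omega=D^n$ with $n\ge1$, and write $|\cdot|$ for the Lebesgue measure. We fix an observed configuration $s^0\in\Omega$ and measurable regions $R_1,\dots,R_N$ that cover $D$ and have areas $r_i>0$. As in [6], we fix $\varepsilon\in(0,1]$. Let $k(R;x)$ be the number of points of $x\in\Omega$ that lie in $R$, and put

$$\delta=\frac{\varepsilon}{N},\qquad k_i=k(R_i;s^0),\qquad A_i=\{x\in\Omega\,;\ k(R_i;x)\ge k_i\}.$$

Each $A_i$ contains $R_i^n$, so that $|A_i|>0$.

**Definition 1.** *For a distribution $P$ on $\Omega$, the Number of False Alarms of $R_i$ is $\mathrm{NFA}_P(R_i;s^0)=N\,P(A_i)$, and $R_i$ is $(\varepsilon,P)$-meaningful if this number is less than $\varepsilon$. We write $\mathcal P$ for the set of distributions against which no region is meaningful:*

$$P\in\mathcal P\iff P(A_i)\ge\delta\ \text{ for all } i.$$

The entropy of a distribution with density $g$ is $H(g)=-\int g\log g$, and a distribution without density has entropy $-\infty$. We write $U$ for the uniform distribution on $\Omega$, and $\mathcal I$ for the set of distributions under which the points are i.i.d. with some density $g$ on $D$. Such a distribution $P$ has entropy $nH(g)$ and satisfies

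$$P(A_i)=B\Big(n,k_i,\int_{R_i}g\Big),\qquad\text{where}\quad B(n,k,p)=\sum_{j=k}^n\binom nj p^j(1-p)^{n-j}.$$

For $1\le k\le n$, the map $p\mapsto B(n,k,p)$ is an increasing bijection of $[0,1]$, with inverse $B_{n,k}^{-1}$. We set $\alpha_i=B^{-1}_{n,k_i}(\delta)$ if $k_i\ge1$, and $\alpha_i=0$ if $k_i=0$. Then, for $P\in\mathcal I$,

$$P\in\mathcal P\iff \int_{R_i}g\ \ge\ \alpha_i\ \text{ for all } i. \tag{1}$$

We also set $\rho_i=\alpha_i/r_i$. The region $R_i$ is $(\varepsilon,U)$-meaningful exactly when $\rho_i>1$.

Finally, we call the data *degenerate* if $\varepsilon=1$, the sets $A_i$ are pairwise disjoint up to null sets, and $|\bigcup_i A_i|<1$.

### 2.2 Noise models against which no region is meaningful

**Theorem 1.**

1. *The set $\mathcal P$ contains a unique distribution of maximal entropy. Unless the data are degenerate, its density is*
$$f_\lambda=\frac1{Z_\lambda}\exp\Big(\sum_{i=1}^N\lambda_i\mathbb 1_{A_i}\Big) \tag{2}$$
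*for some $\lambda_1,\dots,\lambda_N\ge0$, where $Z_\lambda$ is the normalizing constant. For degenerate data it is not of this form. If $U\in\mathcal P$, the maximizer is $U$, which corresponds to $\lambda=0$.*

2. *Assume that the regions form a partition of $D$ and that $\varepsilon/N\le1/2$. Then $\mathcal P\cap\mathcal I$ is non-empty and contains a unique distribution $P_0$ of maximal entropy. Number the regions so that $\rho_1\ge\dots\ge\rho_N$, and let*
$$\beta_j=\frac{1-(\alpha_1+\dots+\alpha_j)}{1-(r_1+\dots+r_j)},\qquad m=\min\{0\le j\le N-1\,;\ \beta_j\ge\rho_{j+1}\}.$$
*Under $P_0$, each point has the density*
$$f(x)=\begin{cases}\alpha_i/r_i&\text{if }x\in R_i\text{ with } i\le m,\\ \beta_m&\text{otherwise.}\end{cases} \tag{3}$$
*If no region is $(\varepsilon,U)$-meaningful, then $m=0$ and $P_0=U$. Otherwise $m\ge1$, and $m$ is the index $m_r$ of [6].*

*Proof.* Both parts rely on the following criterion.

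**Lemma 1.** *Let $E_1,\dots,E_N$ be measurable subsets of a set $X$ of finite Lebesgue measure, and consider the probability densities $g$ on $X$ such that $\int_{E_i}g\ge a_i$ for all $i$. Suppose that one of them has the form $f=c\exp(\sum_i\lambda_i\mathbb 1_{E_i})$, with all $\lambda_i\ge0$ and with $\int_{E_i}f=a_i$ whenever $\lambda_i>0$. Then $f$ is the only one of maximal entropy.*

*Proof.* We have $g\log(f/g)\le f-g$, with equality only where $g=f$. Integrating gives

$$H(g)\le-\int g\log f=-\log c-\sum_i\lambda_i\int_{E_i}g\ \le\ -\log c-\sum_i\lambda_ia_i=H(f),$$

and the first inequality is strict unless $g=f$ almost everywhere. □

*First part.* If $U\in\mathcal P$, Lemma 1 applies with $\lambda=0$. In general, consider on $[0,\infty)^N$ the smooth function

$$\Phi(\lambda)=\int_\Omega\exp\Big(\sum_i\lambda_i(\mathbb 1_{A_i}-\delta)\Big),\qquad\text{for which}\quad \frac{\partial\log\Phi}{\partial\lambda_i}=\int_{A_i}f_\lambda-\delta .$$

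At a minimum point, these derivatives are non-negative, and they vanish when $\lambda_i>0$. This is exactly the hypothesis of Lemma 1, with $E_i=A_i$ and $a_i=\delta$. It is therefore enough to show that the closed set $\{\Phi\le1\}$, which contains $0$, is bounded.

If $\varepsilon<1$, split the indices into $M=N$ singletons. If $\varepsilon=1$ and two of the $A_i$ meet in positive measure, split them into this pair and singletons, so that $M=N-1$. In both cases $M\delta<1$, and for each block $I$ the set $A_I=\bigcap_{i\in I}A_i$ has positive measure. When $\Phi(\lambda)\le1$, restricting the integral to $A_I$ gives

$$\sum_{i\in I}\lambda_i-\delta\sum_{i=1}^N\lambda_i\le-\log|A_I| .$$

Summing over the blocks, we get $(1-M\delta)\sum_i\lambda_i\le-\sum_I\log|A_I|$, which is the required bound.

There remains the case where $\varepsilon=1$ and the $A_i$ are disjoint up to null sets. Every density in $\mathcal P$ then gives mass $1/N$ to each $A_i$ and vanishes outside $X=\bigcup_iA_i$. By Lemma 1 on $X$, the maximizer equals $1/(N|A_i|)$ on $A_i$. It has the form (2) if and only if $|X|=1$.

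*Second part.* We first check that the constraints (1) leave some mass free.

**Lemma 2.** *Under the assumptions of the second part, $\alpha_1+\dots+\alpha_N<1$.*

*Proof.* Suppose that the sum $s$ is at least $1$, and let $J=\{i\,;\ k_i\ge1\}$. Draw $n$ points independently, each falling in $R_i$ with probability $\alpha_i/s$. They all fall in regions indexed by $J$. Let $T$ be the number of $i\in J$ such that $R_i$ receives at least $k_i$ points. Since $\sum_{i\in J}k_i=n$, the pigeonhole principle gives $T\ge1$. On the other hand,

$$\mathbb E(T)=\sum_{i\in J}B(n,k_i,\alpha_i/s)\le \#J\cdot\delta\le\varepsilon\le1 .$$

Hence $T=1$ almost surely and $\#J\cdot\delta=1$. But with positive probability each $R_i$ receives exactly $k_i$ points, and then $T=\#J$. So $\#J=1$ and $\delta=1$, which contradicts $\delta\le1/2$. □

By Lemma 2, all the $\beta_j$ are positive and $\beta_{N-1}>\rho_N$, so $m$ is well defined. Since $\beta_0=1$, we have $m=0$ exactly when $\rho_1\le1$, that is, when no region is $(\varepsilon,U)$-meaningful. If $m\ge1$, then $\beta_{m-1}<\rho_m$, which reads

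$$1-(\alpha_1+\dots+\alpha_{m-1})<\rho_m\,(r_m+\dots+r_N).$$

Subtracting $\alpha_m=\rho_mr_m$ from both sides gives $\beta_m<\rho_m$. Thus $\rho_i>\beta_m$ for $i\le m$, and $\rho_i\le\beta_m$ for $i>m$.

The function (3) has integral $1$ by the definition of $\beta_m$. It satisfies (1), with equality for $i\le m$, and it can be written

$$f=\beta_m\exp\Big(\sum_{i\le m}\lambda_i\mathbb 1_{R_i}\Big)\qquad\text{with }\lambda_i=\log(\rho_i/\beta_m)>0.$$

Lemma 1, with $X=D$, $E_i=R_i$ and $a_i=\alpha_i$, ends the proof. □

Let us comment on the degenerate case, which is not mentioned in [6]. We have $|A_i\cap A_j|>0$ as soon as $|R_i\cap R_j|>0$ or $k_i+k_j\le n$. Degeneracy thus requires that any two regions meet in a null set containing an observed point, and it never occurs for a partition. It can occur for a cover. Take $\varepsilon=1$, the closed left and right halves of $D$ as regions, and $n=2$ points on their common side. Then $A_1=R_1^2$ and $A_2=R_2^2$ each have measure $1/4$, and each must receive mass $1/2$. No positive density belongs to $\mathcal P$, so the exception in Theorem 1 cannot be removed.

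### 2.3 Distributions reproducing the meaningful regions

We now number the regions so that the $(\varepsilon,U)$-meaningful ones for $s^0$ are $R_1,\dots,R_d$. The second problem of [6] is defined by conditions on medians of Numbers of False Alarms, which we write in terms of probabilities.

**Definition 2.** *A distribution $Q$ of a random configuration $S$ belongs to $\mathcal Q$ if*

- *for each $i\le d$, we have $\mathrm{NFA}_U(R_i;S)\le \mathrm{NFA}_U(R_i;s^0)$ with probability at least $1/2$;*
- *for each $i>d$, we have $\mathrm{NFA}_U(R_i;S)\ge\varepsilon$ with probability at least $1/2$.*

**Theorem 2.** *Assume that the regions form a partition of $D$ and that $\varepsilon/N\le1/2$. Put $\mu_i=B^{-1}_{n,k_i}(1/2)$ for $i\le d$. Then $\mathcal Q\cap\mathcal I$ is non-empty and contains a unique distribution $Q_0$ of maximal entropy. Under $Q_0$, each point has density $\mu_i/r_i$ on $R_i$ for $i\le d$, and density*

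$$\gamma=\frac{1-(\mu_1+\dots+\mu_d)}{1-(r_1+\dots+r_d)}$$

*elsewhere. If $d=0$, then $Q_0=U$, and it has maximal entropy in the whole of $\mathcal Q$.*

*Proof.* We use the following known bound [11], [12], which is proved in the Appendix.

**Lemma 3.** *For integers $1\le k\le n$, we have $B(n,k,k/n)>1/2$.*

For $i\le d$ we have $B(n,k_i,r_i)<\delta\le1/2$. Hence $k_i\ge1$ and, by Lemma 3, $r_i<\mu_i<k_i/n$. It follows that $\sum_{i\le d}r_i\le\sum_{i\le d}\mu_i<1$, and so $0<\gamma\le1<\mu_i/r_i$.

Since $B(n,k,r_i)$ is strictly decreasing in $k$ for $i\le d$, the first condition of Definition 2 says that $Q(A_i)\ge1/2$. For i.i.d. points with density $g$, this means that $\int_{R_i}g\ge\mu_i$. By Lemma 1, with $c=\gamma$ and $\lambda_i=\log(\mu_i/(\gamma r_i))$ for $i\le d$, the distribution $Q_0$ is the unique maximizer under these constraints alone.

It also meets the second condition. For $i>d$, the event $\mathrm{NFA}_U(R_i;S)<\varepsilon$ is either empty or of the form $k(R_i;S)\ge\kappa$ with $B(n,\kappa,r_i)<\delta$. Its probability under $Q_0$ is then $B(n,\kappa,\gamma r_i)<\delta\le1/2$.

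Finally, if $d=0$ then $\gamma=1$, and $U$ has maximal entropy among all distributions on $\Omega$. □

## 3 Discussion and conclusion

The existence statement in Theorem 1 comes from the same count of false alarms that underlies the detection method. If the constraints were incompatible, one could build an experiment that always raises an alarm, although its expected number of alarms is less than one. Once the constraints are known to be compatible, the optimal density only has to be checked against Lemma 1. We end with two remarks.

- Thresholds $\varepsilon>1$ lie outside the setting of [6], but they can be reached. The second part of Theorem 1 and Theorem 2 hold for every $\varepsilon\le N/2$. Indeed, their proofs use $\varepsilon\le1$ only in Lemma 2, and for $\delta\le1/2$ Lemma 3 gives the same conclusion, because $\alpha_i<k_i/n$ whenever $k_i\ge1$. The form (2) holds for every $\varepsilon<N$ provided that $|\bigcap_iA_i|>0$, as is the case for a partition. It suffices to take a single block in the proof.

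- We have considered only clusters of points. The questions left open in [6] on i.i.d. models for overlapping regions and on global maxima for line segments are not addressed here.

## Appendix A

### Proof of Lemma 3

Comparing the two sides of a density by a reflection is a classical way to locate a median; see [8], and [15] for beta distributions. Here we reflect in the variable $\log t$.

The case $k=n$ is clear, so let $p=k/n<1$. The derivative of $t\mapsto B(n,k,t)$ is a positive multiple of $w(t)=t^{k-1}(1-t)^{n-k}$, and we must show that $\int_0^pw>\int_p^1w$. After the substitutions $t=pe^{-u}$ and $t=pe^{u}$, this becomes

$$\int_0^\infty e^{-ku}(1-pe^{-u})^{n-k}\,du\ >\ \int_0^{\log(1/p)}e^{ku}(1-pe^{u})^{n-k}\,du .$$

For $0<u<\log(1/p)$, the first integrand exceeds the second. Indeed, since $\sinh y>y$ for $y>0$,

$$\log\frac{1-pe^{-u}}{1-pe^{u}}=\sum_{j\ge1}\frac{2p^j\sinh(ju)}{j}>\frac{2up}{1-p}=\frac{2ku}{n-k}.\qquad\square$$
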